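# SpanClaim: Near-Optimal Model-Claim Verification over Infinite Deployment Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that honestly serves a claimed language model may still add a hidden system prompt or change the temperature. CertClaim (Lu et al., 2026) protects such providers by listing the authorized deployments in a contract. However, no list contains every prompt, and its detection guarantee covers only substitutes that differ in preselected scores. We remove both restrictions whenever the log-probabilities of the authorized deployments span a space of dimension $d$, a structure that a softmax output layer enforces. For responses with $k$ possible values, we prove that $O((\sqrt k+d\log d)/\varepsilon^2)$ sampled responses suffice to accept every authorized deployment and reject every substitute at total variation distance $\varepsilon$ from all of them. We also prove that $\Omega((\sqrt k+d)/\varepsilon^2)$ responses can be necessary. Our upper bound does not depend on the number of deployments, the size of the logits or the conditioning of the model. These results also determine, up to logarithmic factors, the worst-case sample complexity of goodness-of-fit testing for log-linear models, for which we give a polynomial-time test.

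## 1 Introduction

Users of a hosted language model see its sampled outputs, but neither its weights nor its serving configuration. Lu et al. (2026) showed that audits against a single reference configuration often accuse honest providers. Their method, CertClaim, attaches to the claim a *contract* of authorized deployments, called *cells*, and rejects only when every cell is refuted.

This method still assumes that the contract can be enumerated. Each cell is calibrated separately, so a provider with an unlisted system prompt loses its protection. Moreover, detection is guaranteed only if one of finitely many scores separates the substitute. This leads to the question we study: *can one audit be valid for all hidden prompts and temperatures, and complete against all substitutes that are far from them, with a small budget?*

We answer it for probes with finitely many outcomes, such as the next token. Whatever the prompt and the temperature, the logits lie in one known subspace of dimension $d$. One would like to learn the deployment from about $d$ responses and then test it with about $\sqrt k$ more. Two obstacles stand in the way.

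* **Challenge 1.** A test with $\sqrt k$ responses relies on repeated outcomes, so a few badly underestimated probabilities can make an honest service look dishonest. The usual guarantees for maximum likelihood do not exclude such errors.
* **Challenge 2.** The provider chooses the deployment, so the auditor cannot assume bounded logits, light-tailed features or a well-conditioned Fisher information.

Our method, SpanClaim, overcomes both. It learns the deployment in $\chi^2$ divergence after discarding a set of outcomes of small mass.

Our contributions are three-fold. (1) We show that the costs of the alphabet and of the contract add. For $d=\sqrt k$ and constant $\varepsilon$, our budget is $k^{1/2}\log k$, whereas the best general bound we can obtain from published tools is about $k^{3/4}$. (2) We give a second learner, which removes the logarithm for small $\varepsilon$ and yields a polynomial-time test for every log-linear model. (3) We prove lower bounds that match up to a factor $\log d$ for general contracts, and up to a constant in wide ranges.

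## 2 Related Work

### 2.1 Auditing Language Model Services

**Tests based on sampled text.** Gao et al. (2025) and Zhu et al. (2026) compare a service with one reference. Price et al. (2026) estimate the distance between two autoregressive models. Lu et al. (2026) certify finite contracts, and Mei et al. (2026) evaluate robustness to undisclosed decoding settings empirically.

**Signatures of the output layer.** The low rank of the logits (Yang et al., 2018) identifies a model from its log-probabilities (Finlayson et al., 2024; Carlini et al., 2024) or token rankings (Finlayson et al., 2026). We use the same structure, but observe only samples.

### 2.2 Testing Composite Hypotheses

Testing one known distribution takes $\Theta(\sqrt k/\varepsilon^2)$ samples in the worst case (Paninski, 2008; Valiant & Valiant, 2017). Acharya et al. (2015) reduce testing a class to learning it in $\chi^2$ divergence, and supply learners for particular classes. Balakrishnan & Wasserman (2018) survey this approach and note the absence of a general minimax theory. For log-linear models, conditioning on a sufficient statistic gives exactly valid tests (Diaconis & Sturmfels, 1998), but does not by itself guarantee power.

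## 3 Revisiting Verification over Large Contracts

### 3.1 Can We Discretize the Contract?

With $m$ known cells, one can run the high-confidence identity test of Diakonikolas et al. (2018) against each. This uses $O((\sqrt{k\log m}+\log m)/\varepsilon^2)$ responses. A net of a $d$-dimensional contract generally has $\log m\gtrsim d$. The resulting bound is of order at least $\sqrt{kd}/\varepsilon^2$, and the time is exponential.

### 3.2 Can We Plug in the Maximum Likelihood Estimate?

Accuracy in Hellinger distance or KL divergence is not enough for the reduction of Acharya et al., since tolerating a constant error of this kind costs $\Omega(k/\log k)$ samples (Daskalakis et al., 2018). One can instead control every logit by Cauchy–Schwarz. However, a parameter error of $\sqrt{d/n}$ times a feature norm of $\sqrt d$ is small only when $n\gtrsim d^2$.

This resembles the quadratic barrier in high-dimensional inference (Portnoy, 1988), which the jackknife lowers to $d^{3/2}$ under regularity conditions (Lin et al., 2024). We need a nearly linear sample size without such conditions.

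## 4 Methodology

### 4.1 Preliminaries

**Problem Setting.** Responses lie in a set $\mathcal X$ of size $k\ge2$. A contract is a nonempty set $\mathcal G$ of any cardinality. Each cell $g\in\mathcal G$ has a known, strictly positive response law $P_g$. The service returns independent responses from an unknown law $p$, and is *honest* if $p=P_g$ for some $g$.

We write $p_A=p(\cdot\mid A)$ and $\chi^2(p\Vert q)=\sum_x(p(x)-q(x))^2/q(x)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Logit Rank).** A contract has logit rank at most $d$, where $d\le k$, if there is a map $\phi_0:\mathcal X\to\mathbb R^d$ such that every cell satisfies $\log P_g(x)=\langle\theta_g,\phi_0(x)\rangle$ for some $\theta_g$.

A *log-linear model* is the contract $\{P_\theta\propto\exp(b+W\theta):\theta\in\mathbb R^{D}\}$, where $b\in\mathbb R^k$ and $W\in\mathbb R^{k\times D}$. This model and all its subsets have logit rank at most $D+2$.

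**Definition 2 ($\varepsilon$-Verifier).** An $\varepsilon$-verifier accepts each honest service with probability at least $2/3$. It rejects each $p$ with $\inf_g\mathrm{TV}(p,P_g)\ge\varepsilon$ with probability at least $2/3$.

A majority of $O(\log(1/\alpha))$ runs lowers both errors to $\alpha$. Given a budget, the auditor chooses a radius $\varepsilon$ that it affords, and accepts if it affords none. False accusations are then controlled at every budget, as Lu et al. require.

### 4.2 Overall Pipeline

Fix $\varepsilon\in(0,1/2]$. Put $\eta=\varepsilon/11$ and $L=\log(100nk)$, where the batch size $n$ is chosen in the proofs. Step I finds bounded coordinates, Step II learns a surrogate of the service, and Step III checks it. Each step uses fresh responses. If a step cannot be carried out, we reject.

**Definition 3 (Surrogate).** A surrogate is a set $A\subseteq\mathcal X$ with a positive distribution $q$ on $A$. It is *accurate* if $p(A^c)\le\eta$ and $\chi^2(p_A\Vert q)\le\eta^2/4$.

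### 4.3 Step I: Finding Bounded Coordinates

Draw $n$ responses. Choose a subset $S$ of them such that $\phi_0(S)$ is linearly independent and every sampled feature vector is a combination of $\phi_0(S)$ with coefficients in $[-2,2]$. Such a *barycentric spanner* can be found in polynomial time (Awerbuch & Kleinberg, 2008).

Let $A_0$ contain all outcomes whose features are such combinations. For $x\in A_0$, let $\phi(x)\in[-2,2]^d$ be the coefficient vector, padded with zeros.

### 4.4 Step II: Learning a Surrogate

**The Counting Learner.** Put $M=\lceil4ndL\rceil$ and $\psi(x)=\lfloor M\phi(x)\rfloor\in\mathbb Z^d$. Let $Z_m(s)$ count the sequences in $A_0^m$ whose $\psi$-values sum to $s$. Draw $4n$ responses, keep the first $n$ in $A_0$, and let $S_n$ be the sum of their $\psi$-values. Define
$$
q^\circ(x)=\frac{Z_{n-1}(S_n-\psi(x))}{Z_n(S_n)},\qquad q^+(x)=\frac{Z_n(S_n)}{Z_{n+1}(S_n+\psi(x))}.\tag{1}
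$$
Output $A=\{x\in A_0:q^+(x)\le2q^\circ(x)\}$ and $q\propto q^+$ on $A$.

Here $q^\circ$ is the Rao–Blackwell estimate, and $q^+(x)$ is the same estimate after one extra copy of $x$ is added to the data. Adding the copy guards against underestimation (Challenge 1). We discard the outcomes whose estimate it more than doubles.

**The Fast Learner.** Put $\lambda=1/(4ndL^2)$. For a distribution $\mu$ and a set $B\subseteq A_0$, let
$$H_\mu(B)=\lambda I+\sum_{x\in B}\mu(x)\phi(x)\phi(x)^\top .$$
Call $B$ *$(\mu,\Lambda)$-balanced* if $\phi(x)^\top H_\mu(B)^{-1}\phi(x)\le\Lambda$ for all $x\in B$.

Unions of balanced sets are balanced, so $B$ has a largest balanced subset $\mathrm{core}_\mu(B,\Lambda)$, which is increasing in $B$ and $\Lambda$. An outcome that violates the inequality lies in no balanced subset. Hence deleting violators one at a time computes the core.

*Selecting the set.* Put $\Lambda_0=10dL/\eta$, $R=\lceil\log_2(100k)\rceil$ and $\gamma=1/(4R)$. In round $t=1,\dots,R$, choose $j_t\in\{4t-3,4t-1\}$ uniformly. With $\hat p_t$ the empirical law of $\lfloor n/R\rfloor$ fresh responses, set
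$$A_t=\mathrm{core}_{\hat p_t}(A_{t-1},\Lambda_0e^{j_t\gamma}).$$
Let $A=A_R$.

*Fitting the logits.* Draw $N\sim\mathrm{Poisson}(n)$ responses $X_i$, rejecting if $N>2n$. Give them independent complex weights $a_i=2e^{\mathrm i\omega_i}$, where $\omega_i$ has density $(1+\cos\omega)/(2\pi)$ on $[-\pi,\pi]$. Solve
$$
F(\theta):=\lambda\theta+\sum_{x\in A}e^{\langle\theta,\phi(x)\rangle}\phi(x)=\hat s:=\frac1n\sum_{i:X_i\in A}a_i\phi(X_i)\tag{2}
$$
over the convex set
$$\mathcal T=\{\theta\in\mathbb C^d:\ \mathrm{Re}\langle\theta,\phi(x)\rangle\le1,\ |\mathrm{Im}\langle\theta,\phi(x)\rangle|\le1\text{ for all }x\in A\}.$$
The pairing $\langle u,v\rangle=u^\top v$ involves no conjugation. Output $q(x)\propto\exp(\mathrm{Re}\langle\hat\theta,\phi(x)\rangle)$ on $A$, where $\hat\theta$ is the solution. The weights cancel the bias of the likelihood equation.

### 4.5 Step III: Verifying the Claim

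Draw $C\sqrt k/\eta^2$ responses. Accept if and only if all three checks pass.

* **(a)** At most a fraction $2\eta$ of the responses lie outside $A$.
* **(b)** The responses in $A$ pass the $\chi^2$-tolerant identity test against $q$ (Fact 1 in Appendix A).
* **(c)** Some cell satisfies $\mathrm{TV}(q,P_g)\le7\eta$.

For a log-linear model with the fast learner, we replace (c) by a convex program.

* **(c′)** Find a cell that minimizes the following quantity to within $\eta^2$, and pass if its value is at most $4\eta^2$:
$$\Delta(g)=\mathrm{KL}\big(q\Vert P_g(\cdot\mid A)\big)+\log\big(1+\eta P_g(A^c)/P_g(A)\big).$$

## 5 Theoretical Analyses

We state the results here and prove them in Appendix A.

### 5.1 Validity and Completeness

**Theorem 1 (Verification over Arbitrary Contracts).** For every contract of logit rank at most $d$, SpanClaim with the counting learner is an $\varepsilon$-verifier with budget
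$$O\Big(\frac{\sqrt k+d\log(k/\varepsilon)}{\varepsilon^2}\Big).$$

**Theorem 2 (Sharp and Efficient Verification).** For every contract of logit rank at most $d$, SpanClaim with the fast learner is an $\varepsilon$-verifier with budget
$$O\Big(\frac{\sqrt k+d}{\varepsilon^2}+\frac{d\log^5(k/\varepsilon)}{\varepsilon}\Big).$$
For a log-linear model with rational $(b,W)$, its running time is polynomial in $k$, $1/\varepsilon$ and the bit length of $(b,W)$.

Running times count arithmetic operations and elementary functions at unit cost. Neither theorem restricts the substitute.

### 5.2 The Optimal Audit Budget

**Theorem 3 (Lower Bounds).** Let $2\le d\le k$.

1. For $\varepsilon\le c$, some finite contract of logit rank at most $d$ forces every $\varepsilon$-verifier to use at least $c(\sqrt k+d)/\varepsilon^2$ responses.
2. For $\varepsilon\le c/\log^2d$, some log-linear model of logit rank at most $d$ forces at least $c(\sqrt k+d/\log^4d)/\varepsilon^2$ responses.

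**Corollary 1 (The Price of a Contract).** Let $K^\star$ be the smallest budget that suffices for every contract of logit rank at most $d$ on $k$ outcomes. For $2\le d\le k$ and $\varepsilon\le c$,
$$c\,\frac{\sqrt k+d}{\varepsilon^2}\ \le\ K^\star\ \le\ C\,\frac{\sqrt k+d\log d}{\varepsilon^2}.$$
Moreover, $K^\star=\Theta((\sqrt k+d)/\varepsilon^2)$ if $d\log d\le\sqrt k$ or $\varepsilon\log^5(k/\varepsilon)\le1$.

In particular, when $d\log d\le\sqrt k$, an infinite contract costs only a constant factor more than the hardest single deployment.

### 5.3 Hidden Prompts and Sampling Presets

**Corollary 2 (All Hidden Prompts).** Suppose that the claimed model samples one of $V$ tokens from $\mathrm{softmax}((Wh+b)/T)$, where $h\in\mathbb R^D$. Consider any contract whose cells keep $(W,b)$ and fix a hidden state $h$ and a temperature $T$ at each of $r$ probes. Let a response consist of a uniformly chosen probe and its next token.

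Then Theorems 1 and 2 apply with $k=rV$ and $d=\min\{k,r(D+2)\}$. Their budgets also suffice if we add arbitrary cells supported on at most $d$ outcomes.

System prompts of any length, injected project memories and changes of precision below the output layer act only through $h$, so all are covered. The added cells cover greedy decoding and samplers that keep at most $D$ tokens.

**Example 1 (A Detectable Substitute).** Let $p_0$ be any positive law. Let $p(x)\propto p_0(x)(1+\sigma\xi_x)$ with independent uniform signs $\xi_x$ and $0<\sigma\le1/2$. For every contract of logit rank at most $d$,
$$\mathbb E\inf_g\mathrm{TV}(p,P_g)\ge\frac\sigma8\big(1-C\sqrt d\,\|p_0\|_2\big).$$
Thus a probe whose mass is spread over many more than $d$ outcomes exposes token-wise noise, even when every prompt is authorized.

## 6 Conclusion

We showed that the cost of verifying a model claim can be bounded through the span of its authorized logits, however many deployments the contract contains. The optimal budget is $(\sqrt k+d)/\varepsilon^2$ up to one logarithm. For next-token probes, an auditor can therefore protect providers that keep their prompts private and still detect every substitute that is far from all authorized deployments.

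## Appendix A Proofs

### A.1 Auxiliary Lemmas

**Fact 1** (Daskalakis et al., 2018, Theorem 1). For a known $q$ on at most $k$ outcomes, $O(\sqrt k/\eta^2)$ samples from $p$ distinguish $\chi^2(p\Vert q)\le\eta^2/4$ from $\mathrm{TV}(p,q)\ge\eta$ with error at most $0.01$, in polynomial time.

**Fact 2** (Tropp, 2012). Let $Y_1,\dots,Y_N$ be i.i.d. $d\times d$ matrices with $0\preceq Y_i\preceq bI$ and mean $I$. For $t\in(0,1)$, their average is $\succeq(1-t)I$ except with probability at most $d\exp(-t^2N/(2b))$.

**Fact 3** (van de Geer, 1995). Let $(M_t)_{t\le1}$ be a real martingale with $M_0=0$, jumps bounded by $b$ and predictable quadratic variation at most $v$. Then $\Pr(|M_1|\ge s)\le2\exp(-s^2/(2v+2bs))$.

**Lemma 1 (Step I).** Let $p$ be honest and $n\ge4dL/\eta$. With probability at least $0.98$, we have $p(A_0^c)\le\eta/2$, and $\log p(x)=\langle\theta^\star,\phi(x)\rangle$ on $A_0$ for some $\theta^\star$ with $\|\theta^\star\|_\infty\le L$.

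*Proof.* The set $A_0$ is determined by $S$, so it has at most $(k+1)^d\le e^{dL}$ possible values. It contains all $n$ responses. A fixed set that misses mass more than $\eta/2$ does so with probability at most $e^{-n\eta/2}\le e^{-2dL}$. The first claim therefore fails with probability at most $e^{-dL}\le0.01$.

Outcomes with $p(x)<e^{-L}$ have total mass at most $1/(100n)$, so with probability at least $0.99$ none is sampled. By linearity, $\theta^\star=(\log p(s))_{s\in S}$, padded with zeros, then satisfies the second claim. ∎

**Lemma 2 (Step III).** For any surrogate, Step III rejects each $p$ with $\inf_g\mathrm{TV}(p,P_g)\ge\varepsilon$ with probability at least $0.98$. If $p$ is honest and the surrogate is accurate, it accepts with probability at least $0.98$. With (c′), the same holds if the honest case also satisfies $\mathrm{KL}(q\Vert p_A)\le\eta^2$.

*Proof.* With probability at least $0.99$, the frequency in (a) is within $\eta$ of $p(A^c)$. If (a) passes, at least half of the responses lie in $A$. Given their number they are i.i.d. from $p_A$, so Fact 1 applies. Assume that neither estimate errs.

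Both terms of $\Delta$ are nonnegative. If $\Delta(g)\le4\eta^2$, Pinsker's inequality gives $\mathrm{TV}(q,P_g(\cdot\mid A))\le\sqrt2\eta$, and $P_g(A^c)\le(e^{4\eta^2}-1)/\eta\le5\eta$. Thus (c′) implies (c). Acceptance then yields a cell with
$$\mathrm{TV}(p,P_g)\le p(A^c)+\mathrm{TV}(p_A,q)+\mathrm{TV}(q,P_g)<3\eta+\eta+7\eta=\varepsilon .$$

Conversely, let $p=P_g$ and let the surrogate be accurate. Then (a) and (b) pass, and $\mathrm{TV}(q,P_g)\le2\eta$, so (c) passes. Under the extra condition, $\Delta(g)\le\eta^2+\eta^2/(1-\eta)\le3\eta^2$, so (c′) passes. ∎

It remains to show that each learner gives an honest service an accurate surrogate with probability at least $0.9$. In Sections A.2 and A.3, we take $p$ honest and condition on an outcome of Step I that satisfies Lemma 1.

### A.2 Proof of Theorem 1

We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 3 (Learning from the Entropy of a Sum).** Let $\pi(x)\propto e^{\langle\vartheta,\psi(x)\rangle}$ on $A_0$, for any $\vartheta\in\mathbb R^d$. Let $X_1,X_2,\dots$ be i.i.d. from $\pi$, and put $S_m=\sum_{i\le m}\psi(X_i)$ and $\kappa=\mathrm{Ent}(S_n)/n$. Then the estimates (1) and the set $A=\{q^+\le2q^\circ\}$ satisfy
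$$\mathbb E\Big[\pi(A_0\setminus A)+\sum_{x\in A}\frac{(\pi(x)-q^+(x))^2}{q^+(x)}\Big]\le C\kappa .$$

*Proof.* We have $\mathrm{Ent}(S_m)-\mathrm{Ent}(S_{m-1})=I(X_1;S_m)$. This is nonincreasing in $m$ by data processing, and its first $n$ values sum to $n\kappa$. Hence its values at $n$ and $n+1$ are at most $\kappa$.

Let $f_m(s)=\Pr(S_m=s)$. With $z$ the normalizer of $\pi$, we have $f_m(s)=Z_m(s)e^{\langle\vartheta,s\rangle}/z^m$. Therefore
$$r(x):=\frac{\pi(x)}{q^+(x)}=\frac{f_{n+1}(S_n+\psi(x))}{f_n(S_n)}.$$
This identity has two consequences. First, for every $x$,
$$\mathbb E\,r(x)=\sum_{s:f_n(s)>0}f_{n+1}(s+\psi(x))\le1.$$
Second, taking $x=X_{n+1}$ gives
$$-\mathbb E\sum_x\pi(x)\log r(x)=\mathrm{Ent}(S_{n+1})-\mathrm{Ent}(S_n)\le\kappa.$$
So the nonnegative terms $D_1(x)=\pi(x)\big(r(x)-1-\log r(x)\big)$ satisfy $\mathbb E\sum_xD_1(x)\le\kappa$.

Also, $q^\circ$ is the conditional law of $X_1$ given $S_n$. So the terms $D_2(x)=(\sqrt{q^\circ(x)}-\sqrt{\pi(x)})^2$ satisfy
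$$\mathbb E\sum_xD_2(x)\le\mathbb E\,\mathrm{KL}(q^\circ\Vert\pi)=I(X_1;S_n)\le\kappa.$$

We now bound the contribution of each $x$, omitting it from the notation.

* If $x\notin A$ and $r\le3/4$, then $\pi\le CD_1$.
* If $x\notin A$ and $r>3/4$, then $\pi>\frac32q^\circ$, so $\pi\le CD_2$.
* If $x\in A$ and $r\ge1/4$, then $(\pi-q^+)^2/q^+=\pi(r-1)^2/r\le CD_1$. Indeed, the ratio of $(r-1)^2/r$ to $r-1-\log r$ is bounded on $[1/4,\infty)$.
* If $x\in A$ and $r<1/4$, then $\pi<q^\circ/2$, so $(\pi-q^+)^2/q^+\le q^+\le2q^\circ\le CD_2$.

Summing over $x$ proves the lemma. ∎

*Proof of Theorem 1.* Take $n=\lceil C_1d\log(k/\varepsilon)/\varepsilon^2\rceil$ with $C_1$ large. Since $d\le k$, we have $L=O(\log C_1+\log(k/\varepsilon))$, so Lemma 1 applies. With probability at least $0.99$, the learner obtains $n$ responses in $A_0$, and these are i.i.d. from $p_{A_0}$.

Apply Lemma 3 with $\vartheta=\theta^\star/M$. Rounding changes each logit by at most $dL/M\le1/(4n)$. Hence $|\log(p_B/\pi_B)|\le1/(2n)$ on every nonempty $B\subseteq A_0$. In particular, any event has probability at most $e^{1/2}$ times as large under $p_{A_0}^{\otimes n}$ as under $\pi^{\otimes n}$.

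The sum $S_n$ takes at most $(4nM+1)^d$ values, so $\kappa\le CdL/n$. By Markov's inequality, the quantity inside the expectation in Lemma 3 is at most $CdL/n$ with probability at least $0.98$ under $p_{A_0}^{\otimes n}$. On this event, $p(A^c)\le\eta/2+CdL/n\le\eta$ and $\pi(A)\ge1/2$.

Since $q^+(A)\le2$,
$$\chi^2(\pi_A\Vert q)=\frac{q^+(A)}{\pi(A)^2}\,\min_{t\in\mathbb R}\sum_{x\in A}\frac{(\pi(x)-tq^+(x))^2}{q^+(x)}\le\frac{CdL}n .$$
Finally, $1+\chi^2(p_A\Vert q)\le e^{1/n}(1+\chi^2(\pi_A\Vert q))$. Thus $\chi^2(p_A\Vert q)\le CdL/n\le\eta^2/4$ for large $C_1$. The surrogate is accurate, and Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 2

We first show that the selected set is balanced under the unknown law $p$.

**Lemma 4 (Empirical Cores).** Fix $B\subseteq A_0$, $\Lambda\ge1$ and $\gamma\in(0,1]$. Let $\hat p$ be the empirical law of $N$ responses. Except with probability $2k\exp(-\gamma^2N/(16\Lambda))$,
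$$\mathrm{core}_p(B,e^{-\gamma}\Lambda)\subseteq\mathrm{core}_{\hat p}(B,\Lambda)\subseteq\mathrm{core}_p(B,e^{\gamma}\Lambda).$$

*Proof.* Let $B'$ be the left-hand set and $H=H_p(B')$. The matrices
$$H^{-1/2}\big(\lambda I+\mathbf 1_{B'}(X_i)\phi(X_i)\phi(X_i)^\top\big)H^{-1/2}$$
have mean $I$ and norm at most $2\Lambda$. Apply Fact 2 with $t=1-e^{-\gamma}\ge\gamma/2$. Except with probability $d\exp(-\gamma^2N/(16\Lambda))$, we get $H_{\hat p}(B')\succeq e^{-\gamma}H$. Then $B'$ is $(\hat p,\Lambda)$-balanced, which is the first inclusion.

For the second, fix a sequence of deletions $B_1=B$, $B_{j+1}=B_j\setminus\{x_j\}$ that computes the right-hand set. This sequence does not depend on the sample. Since $x_j$ is a violator, a multiple $w_j$ of $H_p(B_j)^{-1}\phi(x_j)$ satisfies
$$\langle w_j,\phi(x_j)\rangle=1,\qquad w_j^\top H_p(B_j)w_j<e^{-\gamma}/\Lambda.$$
Put $f_j=\langle w_j,\phi\rangle$ and
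$$Q_j=\lambda\|w_j\|^2+\sum_{x\in B_j}\hat p(x)\min\{f_j(x)^2,1\}.$$
Then $\mathbb EQ_j<e^{-\gamma}/\Lambda$. The random part of $Q_j$ averages $N$ variables in $[0,1]$ of variance at most $1/\Lambda$. Bernstein's inequality with deviation $\gamma/(2\Lambda)$ gives $\Pr(Q_j\ge1/\Lambda)\le\exp(-\gamma^2N/(16\Lambda))$. There are at most $k$ indices $j$, so assume that $Q_j<1/\Lambda$ for all of them.

Suppose that $E=\mathrm{core}_{\hat p}(B,\Lambda)$ contains some $x_j$, and take the first such $j$. Then $E\subseteq B_j$, and $s=\max_Ef_j^2\ge1$. On $E$ we have $f_j^2\le s\min\{f_j^2,1\}$. Balance and Cauchy–Schwarz now give
$$s\le\Lambda\,w_j^\top H_{\hat p}(E)w_j\le\Lambda sQ_j<s,$$
a contradiction. ∎

**Lemma 5 (Selecting a Balanced Set).** If $n\ge CdL^5/\eta$, then with probability at least $0.98$ the set $A$ is $(p,3\Lambda_0)$-balanced and $p(A_0\setminus A)\le\eta/2$.

*Proof.* Define
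$$I_t=\mathrm{core}_p(A_{t-1},\Lambda_0e^{(j_t-1)\gamma}),\qquad U_t=\mathrm{core}_p(A_{t-1},\Lambda_0e^{(j_t+1)\gamma}).$$
All thresholds lie in $[\Lambda_0,e\Lambda_0]$, and $R\le2L$. By Lemma 4, with probability at least $0.99$ we have $I_t\subseteq A_t\subseteq U_t$ for all $t$.

On this event, $U_{t+1}\subseteq A_t\subseteq U_t$. Also $I_t\subseteq I_{t+1}$, because $I_t$ is a balanced subset of $A_t$ and the thresholds increase. So the sets $U_t\setminus I_t$ decrease with $t$.

Given the past, the two choices of $j_t$ produce disjoint sets $U_t\setminus I_t$. A fixed outcome therefore belongs to all $R$ of these sets with probability at most $2^{-R}\le1/(100k)$. Hence, with probability at least $0.98$, we have $I_R=A=U_R$. In that case $A$ is $(p,3\Lambda_0)$-balanced and contains $I_1\supseteq\mathrm{core}_p(A_0,\Lambda_0)$.

Consider the deletions that compute this last core. Deleting $x$ from $B$ multiplies $\det H_p(B)$ by
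$$1-p(x)\,\phi(x)^\top H_p(B)^{-1}\phi(x)\le e^{-\Lambda_0p(x)}.$$
The determinant starts at most at $(\lambda+4)^d$, by the trace bound, and stays at least $\lambda^d$. The deleted mass is thus at most $d\log(1+4/\lambda)/\Lambda_0\le5dL/\Lambda_0=\eta/2$. ∎

**Lemma 6 (Fitting the Logits).** Let $A$ be $(p,\Lambda)$-balanced, with $\Lambda\ge1$ and $n\ge6000\Lambda L$. With probability at least $0.98$, equation (2) has a root $\hat\theta\in\mathcal T$ such that $f=\mathrm{Re}\langle\hat\theta-\theta^\star,\phi\rangle$ satisfies
$$\max_A|f|\le\frac15,\qquad\sum_{x\in A}p(x)f(x)^2\le\frac{1700d}n.$$

*Proof.* *Step 1: the inverse map.* Let $H=H_p(A)$. Put $v_x=H^{-1/2}\phi(x)$ on $A$ and $v_x=0$ elsewhere. Then $\|v_x\|^2\le\Lambda$ and $\sum_xp(x)v_xv_x^\top\preceq I$. Define
$$\mu=\sum_xp(x)v_x,\qquad|u|_*=\max_x|\langle v_x,u\rangle|,\qquad\rho(z)=e^z-1-z.$$
Substituting $\theta=\theta^\star+H^{-1/2}u$ turns (2) into
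$$\Phi(u):=u+\sum_xp(x)\rho(\langle v_x,u\rangle)v_x=\zeta_0-\mu+\frac1n\sum_ia_iv_{X_i}.\tag{3}$$
Here $\zeta_0=-\lambda H^{-1/2}\theta^\star$, so $\|\zeta_0\|\le\sqrt\lambda\|\theta^\star\|\le1/(2\sqrt n)$.

On the convex set $\Omega=\{u\in\mathbb C^d:|u|_*<2/5\}$, we have $\|\Phi'-I\|\le e^{2/5}-1<1/2$. Thus $\Phi$ is injective on $\Omega$, has open image, and has a holomorphic $2$-Lipschitz inverse $\Psi$. Moreover,
$$|u|_*\le\tfrac15\ \text{ and }\ \|\xi\|<\tfrac1{10\sqrt\Lambda}\quad\Longrightarrow\quad\Phi(u)+\xi\in\Phi(\Omega).\tag{4}$$
Indeed, the closed ball of radius $2\|\xi\|$ about $u$ lies in $\Omega$, and $u'\mapsto u'-\Phi(u')+\Phi(u)+\xi$ is a contraction of this ball into itself.

*Step 2: the effect of one response.* Fix $u$ with $|u|_*\le1/5$. For $X\sim p$ and an independent weight $a$, let
$$J=J(u;X,a)=\Psi\big(\Phi(u)+av_X/n\big)-u.$$
By (4), $J$ is holomorphic in $a$ for $|a|<3$. For $|a|=2$, we have $\|J\|\le4\|v_X\|/n$. The weights satisfy $\mathbb Ea=1$ and $\mathbb Ea^j=0$ for all $j\ge2$. Integrating the power series of $J$ therefore gives
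$$n\,\mathbb EJ=\Psi'(\Phi(u))\,\mu.\tag{5}$$

Let $\sigma^2$ be the maximum of $\mathbb E|\langle w,J\rangle|^2$ over real unit vectors $w$. We claim that $\sigma\le5/n$. Put $h_x=\langle v_x,J\rangle$, so that $|h_x|\le4\Lambda/n\le1/5$. The definition of $J$ gives
$$\frac anv_X=\Phi'(u)J+\sum_xp(x)e^{\langle v_x,u\rangle}\rho(h_x)v_x.$$
Here $|e^{\langle v_x,u\rangle}\rho(h_x)|\le|h_x|^2$. The matrix $\Phi'(u)$ is symmetric, and $w'=\Phi'(u)^{-1}w$ has norm at most $2$. Pairing the identity with $w'$ yields
$$|\langle w,J\rangle|\le\frac2n|\langle w',v_X\rangle|+\sum_xp(x)|h_x|^2|\langle w',v_x\rangle|.$$

The first term has $L^2$ norm at most $4/n$. By Cauchy–Schwarz, the square of the second is at most
$$\Big(\sum_xp(x)|h_x|^2\Big)\Big(\sum_xp(x)|h_x|^2|\langle w',v_x\rangle|^2\Big).$$
The first factor is at most $\|J\|^2\le16\Lambda/n^2$. The second has mean at most $4\Lambda\sigma^2$, since $\mathbb E|h_x|^2\le\Lambda\sigma^2$. Hence $\sigma\le4/n+8\Lambda\sigma/n$, which proves the claim.

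*Step 3: revealing the responses over time.* Let the pairs $(X_i,a_i)$ arrive at the times $t_i$ of a rate-$n$ Poisson process on $[0,1]$. Put
$$\zeta_t=\zeta_0-t\mu+\frac1n\sum_{t_i\le t}a_iv_{X_i},$$
so that $\zeta_1$ is the right side of (3). Let $\tau$ be the first time that $\zeta_t$ lies outside the open set $\Phi(\{|u|_*<1/5\})$, with $\tau=\infty$ if there is none.

By (4) at $u=0$, the point $u_0=\Psi(\zeta_0)$ exists, $\|u_0\|\le n^{-1/2}$ and $|u_0|_*\le0.02$. Applying (4) at left limits shows that $u_t=\Psi(\zeta_{t\wedge\tau})$ is defined for all $t\le1$.

Until it is stopped, $u_t$ jumps by $J(u_{t_i-};X_i,a_i)$ at each arrival. Between arrivals its derivative is $-\Psi'(\zeta_t)\mu$. By (5), this drift exactly compensates the jumps, so $u_t$ is a martingale.

By Step 2, the real and imaginary parts of $\langle v_x,u_t-u_0\rangle$ have jumps at most $4\Lambda/n$ and predictable variation at most $25\Lambda/n$. By Fact 3, they are all smaller than $1/10$ in absolute value at time $1$, except with probability $4k\exp(-n/(5800\Lambda))\le0.01$. On this event $|u_1|_*<1/5$, so $\tau=\infty$ and $u_1$ solves (3). The corresponding $\hat\theta$ lies in $\mathcal T$, because $\langle\hat\theta,\phi(x)\rangle=\log p(x)+\langle v_x,u_1\rangle$.

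Finally, the martingale isometry gives
$$\mathbb E\|u_1\|^2\le\frac1n+\frac{16\,\mathbb E\|v_X\|^2}n\le\frac{17d}n.$$
Since $\sum_Apf^2\le\|u_1\|^2$, Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Take $n=\lceil C_1(d/\varepsilon^2+d\log^5(k/\varepsilon)/\varepsilon)\rceil$. Again $L=O(\log C_1+\log(k/\varepsilon))$. For large $C_1$, Lemmas 1, 5 and 6 apply with $\Lambda=3\Lambda_0$, and $\Pr(N>2n)\le0.01$.

On their events, $p(A^c)\le\eta$ and $q\propto p_Ae^f$. For independent $X,X'\sim p_A$,
$$\chi^2(p_A\Vert q)=\mathbb E\cosh\big(f(X)-f(X')\big)-1\le2\,\mathbb Ef(X)^2\le Cd/n\le\eta^2/4.$$
Since $q\le e^{2/5}p_A$, we also have
$$\mathrm{KL}(q\Vert p_A)\le\chi^2(q\Vert p_A)\le e^{2/5}\chi^2(p_A\Vert q)\le\eta^2.$$
Lemma 2 now gives the statistical claim.

*Running time.* The spanner and the cores are computed in polynomial time. On $\mathcal T$, each $e^{\langle\theta,\phi(x)\rangle}$ has positive real part. Hence $\mathrm{Re}(w^*F'(\theta)w)\ge\lambda\|w\|^2$, while $\|F'(\theta)\|\le\ell:=12kd$. With $\Pi_{\mathcal T}$ the Euclidean projection, the map
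$$\theta\mapsto\Pi_{\mathcal T}\big(\theta-\lambda\ell^{-2}(F(\theta)-\hat s)\big)$$
is therefore a contraction with factor $\sqrt{1-\lambda^2/\ell^2}$. Any root of (2) in $\mathcal T$ is its unique fixed point, which we take as $\hat\theta$ in all cases.

Polynomially many iterations reach accuracy $1/(nd)$. This changes the divergences above by $O(1/n)$, which is absorbed in $C_1$.

For a log-linear model with logits $y=b+W\theta$,
$$\Delta=\sum_{x\in A}q(x)\big(\log q(x)-y_x\big)+\log\Big(\sum_{x\in A}e^{y_x}+\eta\sum_{x\notin A}e^{y_x}\Big).$$
This is an unconstrained geometric program in $\theta$, bounded below by zero. For rational exponents $W$, such programs are solvable to additive error $\eta^2$ in polynomial time (Bürgisser et al., 2020). ∎

### A.4 Proof of Theorem 3

The single uniform cell is a log-linear model and requires $c\sqrt k/\varepsilon^2$ responses (Paninski, 2008). It thus suffices to prove the terms involving $d$, for $d$ larger than a constant.

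Put $m=\lfloor d/4\rfloor$. We construct laws on $2m$ or $3m$ labels. To obtain $k$ outcomes, split each label uniformly over its own block of outcomes. The label remains sufficient, distances are unchanged, and the logit rank is at most $2m+2\le d$. For $z\in[-1,1]^m$ and $0<\beta\le1/2$, define
$$p_z(j,\pm)=\frac{1\pm\beta z_j}{2m},\qquad j\le m.$$

*Part 1.* Let $\beta=4\varepsilon$, and suppose that the budget is $K\le m/(32\beta^2)$. Draw $Q=\lceil e^{m/16}\rceil$ independent uniform words $z^i\in\{\pm1\}^m$. Let $\ell_z$ be the likelihood ratio of $p_z^{\otimes K}$ to $p_0^{\otimes K}$. Averaging over the words and over $p_0^{\otimes K}$,
$$\mathbb E\Big(\frac1Q\sum_i\ell_{z^i}-\mathbb E_z\ell_z\Big)^2\le\frac{(1+\beta^2)^K}Q\le e^{-m/32}.$$
Fix words that attain this bound, and take the laws $p_{z^i}$ as the contract. The audit of a random cell is then within $o(1)$ in total variation of the audit of $p_z$ for a uniform $z\in\{\pm1\}^m$.

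By Hoeffding's inequality, this $z$ differs from every word in at least $m/4$ places, except with probability $Qe^{-m/8}=o(1)$. In that case $\mathrm{TV}(p_z,p_{z^i})\ge\beta/4=\varepsilon$ for all $i$. A verifier would reject the two mixtures with probabilities at most $1/3$ and at least $2/3-o(1)$, a contradiction.

*Part 2.* Put $s=\lceil\log m\rceil$, $t=s^{-2}$ and $\beta=12\varepsilon/t$. The assumption on $\varepsilon$ gives $\beta\le1/2$. Suppose that $K\le m/\beta^2$.

*The model.* Add labels $(j,0)$, to which $p_z$ gives no mass. Consider all positive laws satisfying
$$P(j,0)=\delta\,P(j,-)\big(P(j,-)/P(j,+)\big)^B\qquad\text{for all }j.$$
Here $\delta=\beta^2/(100m)$, and $B$ is so large that $\delta^{-1/B}\le1+\beta t$. These laws form a log-linear model with $2m$ parameters.

If $z\in[0,1]^m$, then $p_z$ is within $\delta$ of a member, so their audits are within $K\delta\le0.01$ in total variation.

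Now let $z_j=-t$, and let $P$ be any member. There are two cases.

* If $P(j,0)\ge P(j,-)$, the $\ell_1$ distance between $P$ and $p_z$ on the three labels with index $j$ is at least $p_z(j,-)$.
* Otherwise $P(j,+)\ge P(j,-)/(1+\beta t)$, and this distance is at least $p_z(j,-)/(1+\beta t)-p_z(j,+)$.

Both quantities are at least $\beta t/(2m)$. So if at least $m/3$ coordinates equal $-t$, then $p_z$ is at total variation distance at least $\beta t/12=\varepsilon$ from the model.

*The priors.* By Chebyshev's extremal inequality, every polynomial $f$ of degree at most $s$ satisfies
$$|f(-t)|\le\cosh\big(s\,\mathrm{arccosh}(1+2t)\big)\max_{[0,1]}|f|\le4\max_{[0,1]}|f|.$$
The Hahn–Banach and Riesz theorems give a signed measure $\nu=\nu_+-\nu_-$ on $[0,1]$, of norm at most $4$, with $\int f\,d\nu=f(-t)$ for all these polynomials. Its total mass is $1$, so $\nu_+$ has mass $w\le5/2$.

The probability measures $\mu_0=\nu_+/w$ and $\mu_1=(\delta_{-t}+\nu_-)/w$ share their first $s$ moments, and $\mu_1(\{-t\})\ge2/5$. Under $z\sim\mu_1^{\otimes m}$, the law $p_z$ is therefore $\varepsilon$-far from the model with probability $1-o(1)$.

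*Indistinguishability.* Compare the audits under $z\sim\mu_0^{\otimes m}$ and $z\sim\mu_1^{\otimes m}$. Condition on the indices $j$ of the responses, whose law does not depend on $z$. The signs at different indices are then independent.

Suppose that index $j$ occurs $N_j$ times. By Parseval's identity on $\{\pm1\}^{N_j}$, the two densities of its signs have squared $L^2$ distance at most $4\sum_{i>s}\binom{N_j}{i}\beta^{2i}$. Since $\mathbb E\binom{N_j}i\le(K/m)^i/i!$, this has mean at most $8/(s+1)!$.

The two audits are thus within $m\sqrt{2/(s+1)!}=o(1)$ in total variation, which again contradicts Definition 2. Hence $K>m/\beta^2\ge cd/(\varepsilon^2\log^4d)$. ∎

### A.5 Proofs of the Corollaries and the Example

*Corollary 1.* The lower bound is Theorem 3(1). If $\varepsilon\log^5(k/\varepsilon)\le1$, Theorem 2 matches it. Otherwise $\log(1/\varepsilon)=O(\log k)$, and Theorem 1 gives $O((\sqrt k+d\log k)/\varepsilon^2)$. Separating the cases $d\ge k^{1/4}$ and $d<k^{1/4}$ shows that $d\log k=O(\sqrt k+d\log d)$. ∎

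*Corollary 2.* At each probe, the log-probabilities lie in the span of the columns of $W$, the vector $b$ and the constant vector. This bounds the rank.

For the added cells, note that the sets of size at most $d$ have VC dimension $d$. Hence $O(d/\varepsilon^2)$ responses estimate all their probabilities with error less than $\varepsilon/2$, with probability at least $0.99$. For an added cell,
$$\mathrm{TV}(P_g,p)=\max_{E\subseteq\mathrm{supp}P_g}\big(P_g(E)-p(E)\big),$$
so all these distances are estimated with error less than $\varepsilon/2$. Accept if one estimate is below $\varepsilon/2$, or if SpanClaim accepts the low-rank part of the contract. By Lemma 2, a far service is accepted with probability at most $0.03$. ∎

*Example 1.* Let $Z\le2$ be the normalizer of $p$. Put $s_g(x)=1$ if $ZP_g(x)>p_0(x)$, and $s_g(x)=-1$ otherwise. Wherever $s_g(x)\ne\xi_x$, we have $|P_g(x)-p(x)|\ge\sigma p_0(x)/2$. Therefore
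$$\mathrm{TV}(p,P_g)\ge\frac\sigma8\Big(1-\sum_xp_0(x)s_g(x)\xi_x\Big).$$
The $s_g$ are sign patterns of a fixed linear space of dimension at most $d+2$. Dudley's bound for VC classes shows that the supremum of the sum over these patterns has mean at most $C\sqrt d\,\|p_0\|_2$. ∎

## Appendix B Relation to the Closest Work

**Contracts and testing.** Deployment contracts, and the requirement that one cell explain all the evidence, are due to Lu et al. (2026). Their method needs only samples from each cell and scores whole agent episodes. Ours needs the span of the logits, and in return covers infinite contracts and all far substitutes. Step III follows the reduction of Acharya et al. (2015). Our contribution is to carry it out for every subset of every log-linear model at a near-optimal budget.

**The counting learner.** The ratio $q^+$ is a conditional predictive likelihood in the tradition of Lauritzen (1974) and Hinkley (1979). For the unrestricted multinomial it is proportional to Laplace's add-one rule, whose $\chi^2$ risk was studied by Kamath et al. (2015). The monotonicity of entropy increments is due to Kaimanovich & Vershik (1983). We know of no earlier version of the risk bound in Lemma 3.

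**Other tools.** The determinant argument in Lemma 5 is in the spirit of outlier removal (Dunagan & Vempala, 2004). Random thresholds are a standard device in replicable learning (Impagliazzo et al., 2022). Removing bias with complex-valued noise goes back to Stefanski (1989). Our lower bounds combine Paninski's pairs with soft covering (Wyner, 1975) and moment matching (Wu & Yang, 2019).

## Appendix C Limitations and Open Questions

First, responses must be independent draws from one law. Our guarantees concern the probes themselves, so they do not address a provider that recognizes probes and answers only those honestly.

Second, the low-rank structure must be known and exact. Sampled hidden reasoning, rounding of the final logits, and top-$p$ sampling with a nucleus larger than $d$ are not covered.

Third, a contract that authorizes every hidden state also authorizes any derivative model with the same output layer. Detecting such a derivative requires a narrower contract. Our sample bounds hold for it, but check (c) may then be computationally hard.

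Finally, we have not optimized constants or run experiments. Whether the factor $\log d$ in Corollary 1 can be removed for constant $\varepsilon$ remains open.
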